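# On the rigidity of the value function of stable switched linear systems with quadratic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal and worst-case value functions of a switched linear system can be non-differentiable on dense sets. This paper asks what they can look like where they *are* differentiable. We consider discrete-time systems with $m$ modes, stable under arbitrary switching, with a quadratic cost. First, we show that a value function with Lipschitz gradient is a quadratic form, attained without switching, and that a value function made of finitely many connected pieces with Lipschitz gradients is piecewise quadratic. Then, we show that the value function is quadratic on every connected open set where it is merely differentiable, unless uncountably many switching signals attain it at one nonzero state. The conclusion holds without this proviso if the modes commute or if the joint spectral radius is below $1/\sqrt m$. For two modes, a three-dimensional example shows that this threshold is sharp.

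## I. Introduction

A switched linear system applies, at each time step, one matrix from a finite list. Its performance is measured by the smallest total cost of a trajectory if a controller picks the matrices, and by the largest if the environment picks them. As functions of the initial state, these are the *optimal* and *worst-case value functions*. For one stable matrix and a quadratic cost, both are the quadratic form given by a Lyapunov equation. For several matrices, they are limits of piecewise quadratic functions, and they are commonly approximated by minima or maxima of quadratic forms [2], [3].

Berger [1] showed that the limit can have a dense set of *kinks* (points of non-differentiability), so that no piecewise smooth template represents it exactly. He also proposed to identify conditions for piecewise differentiability. This draws attention to the opposite possibility. As the horizon grows, the new kinks are smaller and smaller, and they might disappear in the limit, as when polygons converge to a circle. Polynomial, rational or smooth neural templates could then be exact where quadratic ones are not. We therefore ask: *can a value function bend away from a quadratic form without a kink?*

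For systems with $m$ modes, joint spectral radius smaller than one and quadratic cost, we show that such bending is impossible with a Lipschitz gradient, and that it is locally possible but requires a strong degeneracy.

- If the value function consists of finitely many connected pieces with Lipschitz gradients, then it is attained by finitely many eventually periodic signals (Theorem 1). If its gradient is Lipschitz everywhere, then it is attained by one constant signal (Theorem 2).
- If it is differentiable and not quadratic on a connected open set, then it is attained by uncountably many signals at some nonzero state, and the joint spectral radius is at least $1/\sqrt m$ (Theorem 3).
- This does happen with two modes in dimension three, for every joint spectral radius in $[1/\sqrt2,1)$ (Theorem 4).

The proofs compare the second derivative of the value function along a line with that of the cost of an optimal signal. Once the kinks are removed, the difference is a nonnegative measure. The dynamic programming equation transports this measure, and we use stability to show that it vanishes.

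### Related work

The paper [1] gives examples with dense kinks, and [4] studies Hölder continuity and non-differentiability for a fixed policy. Our results are necessary conditions for smoothness, and we know of no earlier ones of this kind for switched linear systems. They also extend the planar example of [1] to a dichotomy for almost all families of scaled rotations (Corollary 3). For piecewise affine systems, [5] observes that a limit of piecewise affine value functions could be either smooth or made of infinitely many pieces, and exhibits the second behavior.

The cost matrices of all switching signals form a self-affine set. Bandt and Kravchenko [6] prove that the only $C^2$ self-affine plane curves are segments and parabolic arcs. Our three-dimensional example rests on the classical self-affinity of the parabola, recalled there. Tetenov and Davydkin [7] show that the extreme points of a planar self-similar set have dimension zero under a separation condition. We assume no separation.

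The absence of a singular continuous part in second derivatives is known for uniformly convex Hamilton–Jacobi equations [8], by a different mechanism. We use the locality of derivatives of functions of bounded variation [9], which is also applied to singular control in [10]. The selection of a subtree in the proof of Theorem 3 is an argument in the style of Furstenberg [11].

*Notation.* We write $[m]=\{1,\dots,m\}$ and $\mathbb N=\{0,1,\dots\}$. The Euclidean norm and its operator norm are both written $\|\cdot\|$. The Lebesgue measure of $E\subseteq\mathbb R$ is $|E|$. The non-atomic part of a measure $\nu$ is $\nu_{\rm na}$.

## II. Problem statement

### A. Switched linear systems

Let $\mathcal A=\{A_i\}_{i=1}^m\subseteq\mathbb R^{n\times n}$, and consider
$$\xi(t+1)=A_{\sigma(t)}\xi(t),\qquad t\in\mathbb N .$$
The *signal* $\sigma$ belongs to $\Sigma=[m]^{\mathbb N}$, which is compact for the product topology. For a word $w=w_0\cdots w_{k-1}$ of length $|w|=k$, put $A_w=A_{w_{k-1}}\cdots A_{w_0}$. The prefix of length $t$ of $\sigma$ is $\sigma|t$, and $[w]$ is the set of signals with prefix $w$.

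The *joint spectral radius* [12] is $\mathrm{jsr}(\mathcal A)=\lim_k\max_{|w|=k}\|A_w\|^{1/k}$. **Throughout the paper, $\mathrm{jsr}(\mathcal A)<1$.** For each $\rho\in(\mathrm{jsr}(\mathcal A),1)$, there is $K\ge1$ such that
$$\|A_w\|\le K\rho^{|w|}\quad\text{for all words } w. \tag{1}$$

### B. Optimal and worst-case value functions

**Throughout the paper, the cost is $c(x)=x^\top Qx$**, with $Q$ symmetric. The total cost from $x$ under $\sigma$ is $J(x,\sigma)=x^\top P_\sigma x$, where
$$P_w=\sum_{t<|w|}A_{w|t}^\top QA_{w|t},\qquad P_\sigma=\lim_{k\to\infty}P_{\sigma|k}.$$
By (1), $P_\sigma$ is continuous in $\sigma$, and all the matrices $P_w$ and $P_\sigma$ have norm at most some constant $M$. The optimal and worst-case value functions are
$$J^\star(x)=\min_{\sigma\in\Sigma}J(x,\sigma),\qquad J^\circ(x)=\max_{\sigma\in\Sigma}J(x,\sigma).$$
They are locally Lipschitz and homogeneous of degree two. We write $V$ for either of them. Replacing $Q$ by $-Q$ turns $J^\circ$ into $-J^\star$, so in Proposition 1 and in Sections III–V we argue with $V=J^\star$ only.

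A signal is *extremal at $x$* if $J(x,\sigma)=V(x)$. The set $\Sigma(x)$ of such signals is nonempty, is unchanged by nonzero scaling of $x$, and has a closed graph. We use dynamic programming in the following form.

**Proposition 1.** *For every word $w$ and every $x$,*
$$V(x)\le x^\top P_wx+V(A_wx). \tag{2}$$
*Let $C_w$ be the closed cone on which equality holds. Then $w\sigma\in\Sigma(x)$ if and only if $x\in C_w$ and $\sigma\in\Sigma(A_wx)$.*

*Proof.* Minimize over $\sigma$ in $J(x,w\sigma)=x^\top P_wx+J(A_wx,\sigma)$. ∎

Thus $x\in C_w$ exactly when $w$ is a prefix of an extremal signal at $x$. In particular, $C_w=\bigcup_iC_{wi}$, and the cones $C_w$ with $|w|=k$ cover $\mathbb R^n$.

**Definition 1.** The value function $V$ is *rigid* if, for every connected open set $U$ on which $V$ is differentiable, there is a signal that is extremal at every point of $U$.

A rigid value function is a quadratic form on each such $U$. Its kinks are dense if and only if no signal is extremal on a nonempty open set. Our aim is to determine when $V$ is rigid.

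## III. Excess curvature of the value functions

For $x,v\in\mathbb R^n$, let
$$f_{x,v}(t)=V(x+tv),\qquad p_{x,v}(t)=\min_{\sigma\in\Sigma(x+tv)}2v^\top P_\sigma v .$$
The function $p_{x,v}$ is lower semicontinuous, and $|p_{x,v}|\le2M\|v\|^2$. At each $t$, the graph of $f_{x,v}$ is touched from above by a parabola with second derivative $p_{x,v}(t)$.

The function $f_{x,v}(t)-M\|v\|^2t^2$ is a minimum of concave functions, hence concave. So the distribution $f_{x,v}''$ is a locally finite signed measure with nonpositive singular part. Its atoms are the kinks of $f_{x,v}$. We define the *excess curvature* as
$$\mu_{x,v}=p_{x,v}\,dt-(f_{x,v}'')_{\rm na}.$$
It has no atoms, and it is nonnegative. Indeed, at almost every $t$, the density of $f''_{x,v}$ is the second derivative in the Taylor expansion of $f_{x,v}$, and the touching parabola bounds it by $p_{x,v}(t)$.

Homogeneity of $V$ gives, for $\lambda>0$ and $s\in\mathbb R$,
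$$\mu_{\lambda x,\lambda v}=\lambda^2\mu_{x,v},\qquad \mu_{\lambda x,v}(\lambda E)=\lambda\mu_{x,v}(E),\qquad \mu_{x+sv,v}(E)=\mu_{x,v}(E+s). \tag{3}$$
If $\|x\|,\|v\|\le1$, then $f_{x,v}$ is $4M$-Lipschitz on $[-1,1]$, so that
$$\mu_{x,v}((-1,1))\le12M. \tag{4}$$

**Lemma 1.** *Let $h$ be a difference of convex functions on an open interval. Then $(h'')_{\rm na}$ vanishes on the Borel subsets of $\{h=0\}$.*

*Proof.* If $u$ has locally bounded variation, then $(u')_{\rm na}$ vanishes on the Borel subsets of the set of continuity points where $u=0$ [9, Proposition 3.92 and Remark 3.93]. Take for $u$ the right derivative of $h$. All but countably many zeros of $h$ are non-isolated zeros and continuity points of $u$. At these points, $u=0$. ∎

The next lemma transports excess curvature along extremal trajectories.

**Lemma 2.** *If $E$ is a Borel subset of $\{t:x+tv\in C_w\}$, then $\mu_{x,v}(E)\le\mu_{A_wx,A_wv}(E)$.*

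*Proof.* Apply Lemma 1 to the difference of the two sides of (2) along the line. As measures restricted to $E$,
$$(f_{x,v}'')_{\rm na}=2v^\top P_wv\,dt+(f_{A_wx,A_wv}'')_{\rm na}.$$
By Proposition 1, $p_{x,v}\le2v^\top P_wv+p_{A_wx,A_wv}$ on $E$. Subtracting gives the claim. ∎

**Lemma 3.** *If $\mu_{x,v}=0$ for all $x$ and $v$, then $V$ is rigid.*

*Proof.* Let $V$ be differentiable on a nonempty connected open set $U$.

*$V$ is quadratic on $U$:* Let $I$ be an open interval with $x+Iv\subseteq U$, and write $f=f_{x,v}$ and $p=p_{x,v}$. Since $f$ has no kink in $I$, we have $f''=p\,dt$ there. The touching parabola at $t\in I$ has slope $f'(t)$, so
$$f(t+h)\le f(t)+hf'(t)+\tfrac12h^2p(t).$$
Integrate against a nonnegative $\phi\in C_c^\infty(I)$. For small $|h|$,
$$\int f(t)\Big[\phi(t-h)-\phi(t)+h\phi'(t)-\tfrac12h^2\phi''(t)\Big]dt\le0 .$$
The left side is $-\frac{h^3}6\int f\phi'''+O(h^4)$. Since $h$ can have either sign, $\int f\phi'''=0$. Every test function is a difference of nonnegative ones, so $f'''=0$ on $I$.

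By Fubini's theorem, $\partial_v^3V=0$ on $U$ in the sense of distributions, for every $v$. By polarization, all third derivatives vanish. Hence $V$ is a polynomial of degree at most two on $U$. By homogeneity, $V(x)=x^\top Sx$ on $U$ for some symmetric $S$.

*One signal is extremal on $U$:* If finitely many closed sets cover a nonempty open set, then one of them contains a nonempty open subset of it. By induction, there are a signal $\sigma$ and nonempty open sets $U_k\subseteq U\cap C_{\sigma|k}$. Put $w=\sigma|k$. On $U_k$,
$$V(A_wx)=x^\top(S-P_w)x .$$
Take $x\in U_k$ and $v\in\mathbb R^n$. Since $\mu_{A_wx,A_wv}=0$, we have $2v^\top(S-P_w)v=p_{A_wx,A_wv}(t)$ for almost every small $t$. Hence $\|S-P_w\|\le M\|A_w\|^2$. Letting $k\to\infty$ gives $S=P_\sigma$. ∎

## IV. Smooth and piecewise smooth value functions

We call $V$ *piecewise smooth* if there are nonempty connected open sets $U_1,\dots,U_N$ whose closures cover the unit ball, and functions $g_1,\dots,g_N:\mathbb R^n\to\mathbb R$ with Lipschitz gradients, such that $V=g_j$ on $U_j$. Nothing is assumed about the boundaries of the pieces.

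**Theorem 1.** *The value function $V$ is piecewise smooth if and only if there are finitely many eventually periodic signals such that, at every state, one of them is extremal. In that case, $V$ is rigid.*

*Proof.* Suppose that finitely many signals suffice. The set where their distinct cost functions take pairwise distinct values is open, dense and semialgebraic. Its finitely many components serve as the $U_j$.

Conversely, let $V$ be piecewise smooth, with all $\nabla g_j$ being $L$-Lipschitz. Consider an interval on which $\|x+tv\|<1$. It is covered by the zero sets of the functions $f_{x,v}(t)-g_j(x+tv)$. Lemma 1 therefore gives
$$\mu_{x,v}(E)\le(L+2M)\|v\|^2|E| \tag{5}$$
for its Borel subsets $E$. By the first identity in (3), this extends to all $x$, $v$ and all bounded Borel sets $E$.

Given $k$, partition $E$ into Borel sets $E_w\subseteq\{t:x+tv\in C_w\}$ with $|w|=k$. By Lemma 2, (5) and (1),
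$$\mu_{x,v}(E)\le\sum_w\mu_{A_wx,A_wv}(E_w)\le(L+2M)K^2\rho^{2k}\|v\|^2|E| .$$
Hence $\mu_{x,v}=0$, and $V$ is rigid by Lemma 3.

It follows that $V(x)=x^\top S_jx$ on $U_j$, where $S_j$ is the cost matrix of some signal. By continuity and homogeneity, $V(x)=\min_jx^\top S_jx$ everywhere. By Proposition 1,
$$x^\top S_jx=\min_{i,l}\,x^\top(Q+A_i^\top S_lA_i)x\qquad\text{on }U_j .$$
The zero sets of finitely many nonzero polynomials cannot cover $U_j$. So there are indices $i(j)$ and $l(j)$ with
$$S_j=Q+A_{i(j)}^\top S_{l(j)}A_{i(j)}. \tag{6}$$
Iterating (6) shows that $S_j$ is the cost matrix of the signal $i(j),\,i(l(j)),\,i(l(l(j))),\dots$, which is eventually periodic. ∎

For a single piece, Lipschitz continuity of the gradient can be relaxed.

**Theorem 2.** *Let $\alpha\in[0,1]$ satisfy $m^{1-\alpha}\,\mathrm{jsr}(\mathcal A)^2<1$. If $V$ is differentiable and $\nabla V$ is $\alpha$-Hölder continuous on the closed unit ball, then a constant signal is extremal at every state. In particular, $V$ is a quadratic form.*

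Every $\alpha$ close enough to $1$ is admissible. By homogeneity, the theorem applies whenever $V$ is $C^2$ outside the origin.

*Proof.* Let $G=\nabla V$, with Hölder constant $H$. Choose $\rho$ in (1) with $m^{1-\alpha}\rho^2<1$. The two sides of (2) touch on $C_w$, so
$$G(x)=2P_wx+A_w^\top G(A_wx)\qquad\text{on }C_w .$$
Since $G$ is homogeneous of degree one, any two points $x,y\in C_w$ of the unit ball satisfy
$$\|G(x)-G(y)\|\le2M\|x-y\|+H\|A_w\|^2\|x-y\|^\alpha. \tag{7}$$

Now let $x\ne y$ be arbitrary points of the unit ball, and fix $k$. We cut the segment $[x,y]$ as follows, starting from $x_0=x$. If $x_j\neq y$, some $C_w$ with $|w|=k$ contains points of $(x_j,y]$ arbitrarily close to $x_j$, and hence contains $x_j$. Let $x_{j+1}$ be the last point of the segment in this $C_w$. No word is used twice, so we reach $y$ in at most $m^k$ steps.

Summing (7) over the steps and using concavity of $s\mapsto s^\alpha$, we get
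$$\|G(x)-G(y)\|\le2M\|x-y\|+HK^2(m^{1-\alpha}\rho^2)^k\|x-y\|^\alpha .$$
Letting $k\to\infty$ shows that $G$ is Lipschitz on the unit ball, hence on $\mathbb R^n$. The proof of Theorem 1 applies with $N=1$, and (6) then yields a constant signal. ∎

Smoothness can therefore be decided by solving $m$ Lyapunov equations.

**Corollary 1.** *Let $S_i$ solve $S_i=Q+A_i^\top S_iA_i$. Then $J^\star$ has a Lipschitz gradient if and only if, for some $i$,*
$$A_i^\top S_iA_i\preceq A_j^\top S_iA_j\quad\text{for all } j\in[m].$$
*The same holds for $J^\circ$ with $\succeq$.*

*Proof.* If the gradient is Lipschitz, then $J^\star(x)=x^\top S_ix$ for some $i$, and (2) gives the inequalities. Conversely, they say that $S_i\preceq Q+A_j^\top S_iA_j$ for all $j$. Iterating gives $S_i\preceq P_\sigma$ for all $\sigma$. ∎

## V. Rigidity without smoothness assumptions

In this section, $V$ may be very irregular outside the open set under consideration. Let $N_k(x)$ be the number of distinct prefixes of length $k$ of the signals in $\Sigma(x)$.

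**Theorem 3.** *If $V$ is not rigid, then $\mathrm{jsr}(\mathcal A)\ge1/\sqrt m$. Moreover, there are $x\neq0$ and $\kappa>0$ such that $\Sigma(x)$ is uncountable and*
$$N_k(x)\ge\kappa\,\mathrm{jsr}(\mathcal A)^{-2k}\quad\text{for all }k\in\mathbb N. \tag{8}$$

### A. Proof of Theorem 3

The key step is a criterion that only involves the words needed near each single state.

**Lemma 4.** *Suppose that for every unit vector $x$ there is a finite set $W$ of words such that $\bigcup_{w\in W}C_w$ is a neighborhood of $x$ and*
$$\sum_{B\in\{A_w:\,w\in W\}}\|B\|^2\le\frac1{12}, \tag{9}$$
*where equal products are counted once. Then $V$ is rigid.*

*Proof.* By compactness, there is $r\in(0,1)$ such that each ball of radius $r$ centered on the unit sphere is covered by one such family of cones. Put $I=(-r,r)$ and
$$\omega=\sup\{\mu_{x,v}(I):\|x\|=1,\ \|v\|\le1\}.$$
By (4), $\omega$ is finite. We first show that
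$$\mu_{x,v}(I)\le6\omega\qquad\text{whenever }\|x\|\le1,\ \|v\|\le1. \tag{10}$$

We may assume $v\ne0$. For $s\in I$ with $y=x+sv\neq0$, let $I_s$ be the open interval with center $s$ and radius $r\|y\|$. Since $\|y\|<2$, it lies in $(-3r,3r)$. By (3),
$$\mu_{x,v}(I_s)=\|y\|\,\mu_{y/\|y\|,v}(I)\le\frac{\omega}{2r}|I_s| .$$
Any compact subset of $\{s\in I:x+sv\ne0\}$ is covered by finitely many $I_s$. In a minimal subcover, no point lies in three intervals, so the total length is at most $12r$. The compact set thus has measure at most $6\omega$. At most one point of $I$ was omitted, and $\mu_{x,v}$ has no atoms. This proves (10).

Now let $\|x\|=1$ and $\|v\|\le1$. Choose $W$ satisfying (9) whose cones cover $x+Iv$. Partition $I$ into Borel sets $E_w\subseteq\{t:x+tv\in C_w\}$, $w\in W$. Apply Lemma 2, group the words with the same product, and use (3) and (10):
$$\mu_{x,v}(I)\le\sum_{w}\mu_{A_wx,A_wv}(E_w)\le\sum_B\mu_{Bx,Bv}(I)\le6\omega\sum_B\|B\|^2\le\frac\omega2 .$$
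Hence $\omega=0$. By (10) and (3), all the measures $\mu_{x,v}$ vanish, and Lemma 3 applies. ∎

Assume now that $V$ is not rigid. The cones $C_w$ with $|w|=k$ are closed, so those containing $x$ cover a neighborhood of $x$. By Lemma 4, for each $k$ there is a unit vector $x_k$ at which these words violate (9). Thus, for all $\rho$ and $K$ as in (1),
$$N_k(x_k)>\frac{1}{12K^2\rho^{2k}} . \tag{11}$$
Since $N_k\le m^k$, we get $m\,\mathrm{jsr}(\mathcal A)^2\ge1$. In particular, $m\geq2$.

It remains to find one state that works for all $k$. Suppose first that $A_wx=0$ for some word $w$ and some nonzero $x\in C_w$. Then $[w]\subseteq\Sigma(x)$ and $N_k(x)\ge m^{k-|w|}$, which proves the theorem. We may therefore assume that extremal trajectories from nonzero states never reach the origin.

**Lemma 5.** *Under these assumptions, for all $\theta\in(\mathrm{jsr}(\mathcal A),1)$ and $l\ge1$, there are a unit vector $y$ and a probability measure $\nu$ on $\Sigma(y)$ with $\nu([u])\le\theta^{2|u|}$ for all words $u$ of length at most $l$.*

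*Proof.* Suppose this fails for some $\theta$ and $l$. Let $\nu$ be uniform on $N_k(x_k)$ signals of $\Sigma(x_k)$ with distinct prefixes of length $k$.

If $\nu([w])>0$, then the conditional law of the tail after $w$ is a probability measure on $\Sigma(A_wx_k)$, and $A_wx_k\neq0$. So there is a word $u$ with $1\le|u|\le l$ and
$$\nu([wu])>\theta^{2|u|}\nu([w]).$$
Starting from the empty word and repeating, we obtain $w$ with $k\le|w|<k+l$ and $\nu([w])>\theta^{2(k+l)}$. On the other hand, (11) gives
$$\nu([w])\le1/N_k(x_k)<12K^2\rho^{2k}.$$
For $\rho<\theta$ and large $k$, this is a contradiction. ∎

Apply Lemma 5 with $l\to\infty$ and $\theta\downarrow\mathrm{jsr}(\mathcal A)$. Along a subsequence, the vectors converge to a unit vector $x$, and the measures converge weakly to a probability measure $\nu$. Passing to the limit gives $\int J(x,\sigma)\,d\nu(\sigma)=V(x)$, so $\nu$ is carried by $\Sigma(x)$.

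The sets $[u]$ are open and closed, hence $\nu([u])\le\mathrm{jsr}(\mathcal A)^{2|u|}$ for every word $u$. This gives (8) with $\kappa=1$. It also shows that $\nu$ has no atoms, so $\Sigma(x)$ is uncountable. Theorem 3 is proved. ∎

### B. Consequences

**Corollary 2.** *The value function $V$ is rigid in each of the following cases:*

*a) $\mathrm{jsr}(\mathcal A)<1/\sqrt m$;*

*b) every nonzero state has at most countably many extremal signals;*

*c) the matrices $A_i$ commute;*

*d) $n=2$, and the plane is a finite union of polyhedral cones, each contained in some $C_i$, $i\in[m]$.*

*In these cases, $V$ is differentiable on $\mathbb R^n$ only if it is a quadratic form.*

*Proof.* Cases a) and b) follow from Theorem 3. In case c), there are at most $(k+1)^m$ distinct products of length $k$. So Lemma 4 applies with $W=[m]^k$ for large $k$.

In case d), use $C_{wi}=C_w\cap\{x:A_wx\in C_i\}$. By induction on $k$, the plane is a finite union of polyhedral cones, each contained in some $C_w$ with $|w|=k$. Two of them, one on each side, cover a neighborhood of any given unit vector. Lemma 4 applies once $2K^2\rho^{2k}\le1/12$. ∎

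Rigidity yields dense kinks without locating any of them.

**Corollary 3.** *Let $n=2$, and let $A_i$ be $\rho_i$ times the rotation of angle $\alpha_i$, where $0<\rho_i<1$. Assume that $\sum_ik_i\alpha_i\notin\pi\mathbb Z$ for all nonzero $k\in\mathbb N^m$. Then either $V$ is a quadratic form, or its kinks are dense in $\mathbb R^2$.*

*Proof.* By Corollary 2c, $V$ is rigid. Let $\Omega\subseteq\mathbb R/\pi\mathbb Z$ be the interior of the set of directions along which $V$ is differentiable. If both alternatives fail, then $\Omega$ is neither empty nor the whole circle. Its components are then open arcs, and finitely many of them have maximal length.

Let $I$ be one of these. One signal is extremal on the corresponding open sector. If $i$ is its first mode, then $V(A_ix)=V(x)-c(x)$ there. Hence $I+\alpha_i\subseteq\Omega$, and $I+\alpha_i$ is again a component of maximal length. Repeating, we find a proper arc that is invariant under a translation by $\sum_ik_i\alpha_i$ with $k\neq0$. This translation must be trivial modulo $\pi$, a contradiction. ∎

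Suppose in addition that the $\rho_i$ are equal and that two angles differ modulo $\pi$. Then $V$ is quadratic only if $Q$ is a multiple of the identity. Indeed, the ordered matrices in Corollary 1 have equal traces, so they are equal. Then $S_i$ commutes with a rotation other than $\pm I$, so $S_i$ and $Q$ are scalar.

In particular, the planar example of [1] has dense kinks for every scaling factor in $(0,1)$. In [1], this is proved for the factor $0.01$ and illustrated numerically for $0.9$.

## VI. Possible non-rigidity of the value functions

We now show that a value function can bend without a kink.

**Theorem 4.** *Let $a\in[1/\sqrt2,1)$. Each of the following occurs for some system with two modes and $\mathrm{jsr}(\mathcal A)=a$, and some $Q\succ0$.*

*i) $n=3$. Both $J^\star$ and $J^\circ$ are semialgebraic. Each is real-analytic on a nonempty open cone and quadratic on no nonempty open subset of it. The matrices and $Q$ are rational if $a$ is.*

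*ii) $n=r+3$, for any given integer $r\ge1$. Each of $J^\star$ and $J^\circ$ is $C^r$ on a nonempty open cone, and fails to be $r+1$ times differentiable on a dense subset of it. If $r\ge2$, this failure occurs at every point of the cone.*

For $a=1/\sqrt2$, every state satisfies $N_k(x)\le2^k=\mathrm{jsr}(\mathcal A)^{-2k}$. So, for two modes, neither the threshold nor the growth rate in Theorem 3 can be improved. Part i) also shows that in Theorem 1 it is not enough for the pieces to be analytic in their interiors.

The dimension in part i) is minimal. If $n=2$ and $V$ is semialgebraic, then each $C_i$ is a finite union of closed sectors and rays, and Corollary 2d applies.

### A. Proof of Theorem 4

The idea is to let the state encode a function on $[0,1]$, and the signal encode a point of $[0,1]$. Let $\gamma_1(s)=(1+s)/2$ and $\gamma_2(s)=(1-s)/2$. For $u:[0,1]\to\mathbb R$ with $u(0)=0$, define
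$$T_iu=u\circ\gamma_i-u(1/2),\qquad (\Phi u)(s)=u(1-s)-u(1).$$
Then $\Phi$ is an involution and $T_2=T_1\Phi$.

**Lemma 6.** *Let $\mathcal F$ be a finite-dimensional space of Lipschitz functions vanishing at $0$, mapped bijectively onto itself by $T_1$ and $\Phi$. On $\mathbb R\times\mathcal F$, let*
$$A_i(z,u)=(az,\;a^{-1}T_iu),\qquad i=1,2 .$$
*Then $\mathrm{jsr}(\mathcal A)=a$, and there are a positive definite quadratic cost and a quadratic form $R$ such that*
$$J^\star(z,u)=R(z,u)+\min_{s\in[0,1]}zu(s),\qquad J^\circ(z,u)=R(z,u)+\max_{s\in[0,1]}zu(s).$$

*Proof.* Each $T_i$ reduces the Lipschitz constant by a factor of at least two. Since $1/(2a)\le a$, we get $\mathrm{jsr}(\mathcal A)=a$.

Let $D(u)=\int_0^1u'(s)^2ds$, a positive definite form on $\mathcal F$. It satisfies
$$D(\Phi u)=D(u),\qquad D(T_1u)+D(T_2u)=\tfrac12D(u).$$
Since $T_2$ is injective, $D(T_1^{-1}u)>2D(u)\ge a^{-2}D(u)$ for $u\ne0$. Hence, for a large integer $b$, the cost
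$$c(z,u)=b(1-a^2)z^2+D(T_1^{-1}u)-a^{-2}D(u)+z\,u(1/2)$$
is positive definite. With $R(z,u)=bz^2+D(T_1^{-1}u)$, we have for both modes
$$c(z,u)=R(z,u)-R(A_i(z,u))+z\,u(1/2).$$

The state at time $t$ is $(a^tz,a^{-t}u_t)$, where $u_0=u$ and $u_{t+1}=T_{\sigma(t)}u_t$. By induction,
$$u\circ\gamma_{\sigma(0)}\circ\dots\circ\gamma_{\sigma(k-1)}=u_k+\sum_{t<k}u_t(1/2).$$
Evaluating at $0$ and letting $k\to\infty$ gives $\sum_tu_t(1/2)=u(s_\sigma)$, where
$$s_\sigma=\lim_{k\to\infty}\gamma_{\sigma(0)}\circ\dots\circ\gamma_{\sigma(k-1)}(0).$$
Therefore $J((z,u),\sigma)=R(z,u)+zu(s_\sigma)$. The images of $\gamma_1$ and $\gamma_2$ cover $[0,1]$, so $s_\sigma$ takes every value in $[0,1]$. ∎

Write $h(u)=\min_{[0,1]}u$. The function $R+zh(u)$ equals $J^\star$ for $z>0$ and $J^\circ$ for $z<0$.

*1) Part i):* Take $\mathcal F=\{y_1s+y_2s^2\}$. In the coordinates $(z,y_1,y_2)$, the modes are
$$A_{1,2}=\begin{bmatrix}a&0&0\\0&\pm\frac1{2a}&\pm\frac1{2a}\\0&0&\frac1{4a}\end{bmatrix}.$$
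Here $D=(y_1+y_2)^2+y_2^2/3$, so the data are rational if $a$ is. The formulas of Lemma 6 are semialgebraic. For $0<-y_1<2y_2$,
$$R+zh=R-\frac{z\,y_1^2}{4y_2}.$$
This function is analytic, and it is not a polynomial on any nonempty open set.

*2) Part ii):* Let
$$\tau(s)=\sum_{k\ge0}\theta^k\operatorname{dist}(2^ks,\mathbb Z),$$
with $\theta=1/2$ if $r\ge2$ and $\theta=1/3$ if $r=1$. In the first case, $\tau$ is Takagi's function, which is continuous and has a finite derivative nowhere [13]. In the second case, $\tau$ is Lipschitz, and termwise summation shows that its slope jumps by $2(2/3)^{l-1}$ at each $j/2^l\in(0,1)$ with $j$ odd. In both cases,
$$\tau(1-s)=\tau(s),\qquad\tau(\gamma_1(s))=\tfrac12(1-s)+\theta\tau(s).$$

Consequently, the $(r+2)$-dimensional space
$$\mathcal F=\{u\in C^r[0,1]:u(0)=0,\ u^{(r)}\in\operatorname{span}\{1,s,\tau\}\}$$
is invariant under $\Phi$ and $T_1$. The map $T_1$ is injective on polynomials and multiplies the coefficient of $\tau$ by $2^{-r}\theta$. So it is bijective, and Lemma 6 applies. Note that $u'$ is Lipschitz for every $u\in\mathcal F$.

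Let $\mathcal U$ be the set of $u\in\mathcal F$ that have a nonzero coefficient of $\tau$ and satisfy $\operatorname{ess\,inf}u''>0$ and $u'(0)<0<u'(1)$. This is an open cone, and it contains points near $s^2-s$. Each $u\in\mathcal U$ has a unique minimizer $s(u)\in(0,1)$, which depends continuously on $u$.

Since the minimizer is unique, Danskin's theorem [14] shows that $h$ is $C^1$ on $\mathcal U$, with derivative $\tilde u(s(u))$ in the direction $\tilde u$. If $r\ge2$, the implicit function theorem applied to $u'(s)=0$ shows that $s(u)$ is $C^{r-1}$. Thus $h$ is $C^r$ on $\mathcal U$ in all cases.

Suppose that $h$ is $r+1$ times differentiable at $u\in\mathcal U$, and let $e(s)=s$. The derivative of $h$ at $u-te$ in the direction $e$ is
$$\psi(t)=s(u-te)=(u')^{-1}(t).$$
So $\psi$ is $r$ times differentiable at $0$, and $\psi'(0)\neq0$ because $u'$ is Lipschitz. Its inverse $u'$ is then $r$ times differentiable at $s(u)$. This means that $\tau$ is differentiable at $s(u)$.

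For $r\ge2$, that is impossible. For $r=1$, it is impossible when $s(u)$ is a dyadic rational. Such $u$ are dense in $\mathcal U$, because $t\mapsto s(u-te)$ is a homeomorphism near $0$ for every $u\in\mathcal U$. Theorem 4 is proved. ∎

## VII. Conclusions

For stable switched linear systems with quadratic cost, a template with finitely many connected pieces and Lipschitz gradients is exact only when a minimum or maximum of finitely many quadratic forms is already exact. Locally, the value function can be smooth and non-quadratic, but only if uncountably many signals tie at a nonzero state. For two modes, the least joint spectral radius at which such bending occurs is $1/\sqrt2$.

Two questions are not settled here. We do not know whether an everywhere differentiable value function must be quadratic when neither Theorem 2 nor Corollary 2 applies. We also do not know whether every planar value function is rigid.
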